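# Covering all subgame-perfect payoffs of a discounted repeated game by ε-equilibria, uniformly in the discount factor

Claude

*Autonomous unpublished manuscript*

**Keywords:** Game theory; Repeated games; Subgame-perfect equilibria; Mixed strategies; Automaton; Approximation schemes

**Abstract.** We study repeated games in which payoffs lie in $[0,1]$, realized actions are observed, and there is no public randomization. Burkov and Chaib-draa showed that a nonempty set of subgame-perfect $\epsilon$-equilibria can be computed in finite time. We compute one finite automaton whose states all induce such equilibria and whose state labels come within $\epsilon$ of *every* exact subgame-perfect payoff. For a fixed number of players and fixed $\epsilon$, the number of states is bounded by a constant. The running time is $m^{O(\log m)}$ times a polynomial in the input length, where $m$ is the number of actions. Neither bound depends otherwise on the discount factor $\gamma$. For two players and fixed $\epsilon$, the running time is polynomial whenever $\epsilon\ge 2(1-\gamma)$. Under the Exponential Time Hypothesis, this threshold is optimal up to a constant factor.

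## 1. Introduction

Repeated games describe agents who meet many times and can reward or punish past behavior [1]. Their standard solution concept is the subgame-perfect equilibrium (SPE). The set of SPE payoffs has a fixed-point characterization [2], but it is hard to work with when players randomize privately. The set need not be convex, and each player must be kept indifferent among all the actions over which she mixes.

Most computational work avoids this case. The algorithms of [3,4] treat pure strategies with public randomization. Littman and Stone [5] find a Nash equilibrium of a two-player game without discounting, and Borgs et al. [6] show that the corresponding discounted problem is hard for three players. Gan and Majumdar [7] approximate optimal correlated equilibria, which require a mediator, and their time bound grows with $1/(1-\gamma)$.

Less is known for private mixing. Kalai and Stanford [8] showed that approximating automata exist, with a size bound that depends on $\gamma$. Berg and Schoenmakers [9] and Berg [10] construct and characterize mixed-strategy SPE payoffs. Brice, Henzinger and Thejaswini [11] decide in exponential time, in the more general model of concurrent stopping games, whether some Nash equilibrium approximately meets given payoff constraints.

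The closest work is the ASPEQ algorithm of Burkov and Chaib-draa [12]. Their main theorem states that ASPEQ terminates, that its output is nonempty, and that each output point is approximately induced by an $\epsilon$-equilibrium automaton. It gives no explicit time bound, and the automata may grow without limit as $\gamma\to1$. The output may also miss equilibria. The authors propose a variant with public correlation to capture them all, and state that they have no proof that it does.

In this paper we strengthen each part of that theorem, using a different algorithm and no public correlation.

- Every SPE payoff is within $\epsilon$ of an output point.
- The automaton has $(n/\epsilon)^{O(n)}$ states for $n$ players, whatever the discount factor and the number of actions.
- For fixed $n$ and $\epsilon$, the running time is quasi-polynomial, uniformly in $\gamma$.
- For two players and fixed $\epsilon$, the running time is polynomial if $\epsilon\ge2(1-\gamma)$. Under the Exponential Time Hypothesis (ETH), it cannot be polynomial if $\epsilon\le c_0(1-\gamma)$, for an absolute constant $c_0>0$.

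As in [7,11], the guarantee compares exact equilibria with approximate ones. An output point is close to the payoff of an $\epsilon$-equilibrium, and need not be within $\epsilon$ of an exact SPE payoff.

Several of our tools are borrowed. Elimination on a grid follows [2,12]. Sampling of mixed actions is due to Althöfer [13] and to Lipton, Markakis and Mehta [14], and was applied to minmax values in [15]. Randomized rounding is from [16], and punishments of finite length are from [17,18]. The main new device is an automaton that enforces the constraints on detectable deviations accurately for only one player at a time. With two players, this allows one of the two mixed actions to be found by linear programming.

## 2. Example and motivation

Write $\lambda=1-\gamma$. A grid method that makes an error $\delta$ in each period accumulates an error $\delta/\lambda$, so its mesh must shrink as the players become patient. One might hope that the folk theorem takes over as soon as a single period is negligible, that is, when $\lambda\le\epsilon$. The following game shows that it does not.

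| | Allow | Block |
|---|---|---|
| **Wait** | 0, 1 | 0, 0 |
| **Take** | 1, 1 | 0, 0 |

The payoff profile $(0,1)$ is feasible and individually rational. Let $\lambda\le\epsilon\le1/8$ and $J=\lceil4\epsilon/\lambda\rceil\le5\epsilon/\lambda$, so that $\gamma^{J-1}\ge1/2$. Consider any subgame-perfect $\epsilon$-equilibrium.

Player 2 can guarantee 1. After any history, the expected number of Blocks in the next $J$ periods is therefore at most $2\epsilon/\lambda\le J/2$. So in one of these periods Block has probability at most $1/2$. Player 1 can conform until that period, play Take, and repeat this plan every $J$ periods. She earns at least
$$\frac{\lambda\gamma^{J-1}}{2(1-\gamma^J)}\ge\frac1{4J}\ge\frac{\lambda}{20\epsilon}.$$
Her equilibrium payoff is thus at least $\lambda/(20\epsilon)-\epsilon$, which exceeds $\epsilon$ when $\lambda>40\epsilon^2$.

The folk theorem can therefore be used for all games only when $\lambda=O(\epsilon^2)$. A square-root rate of the same kind is known for exact equilibria [19]. We use a folk-theorem construction in that range and a grid outside it. The polynomial algorithm for $\epsilon^2\ll\lambda\le\epsilon/2$ needs a separate argument.

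## 3. Definitions

**Stage-games.** The players are $N=\{1,\dots,n\}$, with $n\ge2$. Player $i$ has an action set $A_i$ with $2\le|A_i|\le m$, and $A=\prod_iA_i$. The payoff function $r:A\to[0,1]^n$ is rational and is given as a table. Functions on $A$ are extended to mixed profiles by taking expectations. The minmax value of player $i$ is
$$\mu_i=\min_{\alpha_{-i}}\max_{b\in A_i}r_i(b,\alpha_{-i}),$$
where the opponents mix independently. A mixed action is *$k$-uniform* if its probabilities are multiples of $1/k$. Each player has at most $\min\{m^k,(k+1)^m\}$ such actions.

**Repeated games.** A strategy maps each finite history of realized action profiles to a mixed action. A strategy profile $\sigma$ has payoff $u(\sigma)=\lambda\,\mathbb E\sum_{t\ge0}\gamma^tr(a^t)$, and $\sigma|_h$ is its continuation after history $h$. It is an *$\epsilon$-SPE* if, for every $h$, no player can gain more than $\epsilon$ by changing her whole strategy in $\sigma|_h$. This is the notion used in [12]; see also [20]. We write $E$ for the set of exact SPE payoffs. It is nonempty, since repeating a stage-game Nash equilibrium is an SPE.

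**Strategy profile automata.** An automaton has a finite set of states. Each state prescribes a mixed profile, and the next state is a function of the current state and the realized action profile. Starting in state $q$ gives a strategy profile $\sigma^q$. If every $\sigma^q$ is an $\epsilon$-Nash equilibrium, then every $\sigma^q$ is an $\epsilon$-SPE.

**Covers.** An *$\epsilon$-cover* is an automaton with a label $w(q)\in[0,1]^n$ on each state, such that:

- (*Soundness*) every $\sigma^q$ is an $\epsilon$-SPE, and $\|u(\sigma^q)-w(q)\|\le\epsilon$;
- (*Completeness*) for every $v\in E$, some state $q$ has $\|v-w(q)\|\le\epsilon$.

**Conventions.** Norms are maximum norms, and $\lg x=\lceil\log_2x\rceil$. The numbers $\gamma\in[0,1)$ and $\epsilon\in(0,1/2]$ are rational, and $B$ is the bit length of the input $(r,\gamma,\epsilon)$.

We use McDiarmid's inequality [21]. If $F$ is a function of independent random variables, and changing the $t$-th variable changes $F$ by at most $b_t$, then
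$$\Pr(F-\mathbb EF\ge x)\le\exp\Big(-2x^2\Big/\sum_tb_t^2\Big).\tag{1}$$

## 4. Continuation promises and self-generation

### 4.1. Exact equilibria

Let $p_i=\inf_{v\in E}v_i$. For a map $c$ from action profiles to continuation payoffs, put $U^c=\lambda r+\gamma c$. The following conditions are standard [2,9,22].

**Lemma 1.** *Let $v\in E$. Then $v\in\operatorname{conv}r(A)$ and $v_i\ge\mu_i$ for all $i$. Moreover, there are a mixed profile $\alpha$ and a map $c:A\to E$ such that, for all $i$,*
$$U_i^c(b,\alpha_{-i})=v_i\quad(b\in\operatorname{supp}\alpha_i),\qquad \lambda r_i(b,\alpha_{-i})+\gamma p_i\le v_i\quad(b\in A_i).$$

**Proof.** Let $\sigma$ be an SPE with payoff $v$. Feasibility is clear, and playing a stage-game best reply in every period earns at least $\mu_i$. Let $\alpha$ be the first mixed profile of $\sigma$, and let $c(a)=u(\sigma|_a)$. Playing $b$ and then conforming earns $U_i^c(b,\alpha_{-i})\le v_i$. The $\alpha_i$-average of these numbers is $v_i$, so equality holds on the support. The last inequality follows from $c_i\ge p_i$. □

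### 4.2. Witnesses on a grid

Put
$$D=\lceil16/(\epsilon\lambda)\rceil,\qquad\delta=1/D,\qquad G=\{0,\delta,2\delta,\dots,1\}^n.$$
Then $D\ge32$ and $\epsilon\lambda/17\le\delta\le\epsilon\lambda/16$. For nonempty $C\subseteq G$, let $p_i(C)=\min_{w\in C}w_i$.

Let $w\in C$ and $j\in N$. A *$j$-witness for $w$ in $C$* is a mixed profile $\alpha$ and a map $c:\operatorname{supp}\alpha\to C$ such that, for every player $i$,
$$|U_i^c(b,\alpha_{-i})-w_i|\le4\delta\qquad(b\in\operatorname{supp}\alpha_i),\tag{2}$$
$$\lambda r_i(b,\alpha_{-i})+\gamma p_i(C)\le w_i+4\delta+\tfrac\epsilon2\mathbf 1[i\ne j]\qquad(b\in A_i).\tag{3}$$
We call $j$ the *watched* player. The others have a large slack in (3). The automaton will let a deviator use this slack only once.

Let $\lfloor v\rfloor$ denote $v$ rounded down to $G$, and put $C^*=\{\lfloor v\rfloor:v\in E\}$. Suppose that $C\supseteq C^*$, so that $p_i(C)\le p_i$. Take $v$ and $c$ as in Lemma 1, and put $w=\lfloor v\rfloor$ and $\hat c=\lfloor c\rfloor$. Both roundings are downward, so for all $a$ and $i$,
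$$\big|(U_i^{\hat c}(a)-w_i)-(U_i^c(a)-v_i)\big|\le\delta,\qquad\gamma p_i(C)-w_i\le\gamma p_i-v_i+\delta.\tag{4}$$

## 5. Solving repeated games

### 5.1. The main procedure

**Algorithm 1.**

1. If $\lambda\le\epsilon^2/(110n)$, return the automaton built by PatientAutomaton.
2. Set $C\leftarrow G$.
3. While FindWitness$(w,j,C)$ fails for some $w\in C$ and $j\in N$, delete $w$ from $C$.
4. Return the automaton built by GridAutomaton from the witnesses found for the final set $C$.

Whenever step 2 is reached, $D=O(n/\epsilon^3)$.

### 5.2. The FindWitness procedure

There are two versions of this procedure. Each generates candidate pairs $(\alpha,c)$ and checks (2) and (3) exactly. It returns the first candidate that passes, and fails if there is none.

**The Select subroutine.** Both versions use a rounded dynamic program of the kind familiar from knapsack problems [23]. Its input is $s$ lists of nonnegative vectors. A *selection* takes one vector from each list, and the sum of every selection is assumed to lie in $[0,1]^d$.

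Select rounds all entries down to multiples of $\delta/s$ and processes the lists in order. For each attainable rounded partial sum, it keeps one partial selection. It returns at most $(sD+1)^d$ selections, in time polynomial in this number and in its input size. Two selections with the same rounded sum have true sums within $\delta$ of each other. Hence *every selection has its sum within $\delta$ of the sum of a returned selection.*

**Any number of players.** Put
$$k=4nD^2\lg(nD)+\lceil150n\epsilon^{-2}\lg(2nm)\rceil.$$
Enumerate the $k$-uniform profiles $\alpha$. For each one, call Select with coordinates $(i,b)$, where $b\in\operatorname{supp}\alpha_i$, and with one list for each $a\in\operatorname{supp}\alpha$.

The list for $a$ has one vector for each possible value $c(a)\in C$. Its $(i,b)$ entry is $\alpha_{-i}(a_{-i})c_i(a)$ if $b=a_i$, and 0 otherwise. A selection is thus a map $c$, and its sum is the vector of the numbers $c_i(b,\alpha_{-i})$. The returned selections give the candidates.

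**Two players.** We describe the case $j=1$; the other is symmetric. Put
$$\ell=D^2\lg D+\mathbf 1[\epsilon<2\lambda]\,\lceil2\lambda^2\epsilon^{-2}\lg(4m)\rceil,\qquad R=D^2\lg(2\ell).$$

1. Enumerate the $\ell$-uniform actions $\alpha_1$ that satisfy (3) for $i=2$. Let $S=\operatorname{supp}\alpha_1$. A *column* is a map $z:S\to C$. It is *admissible* for $b\in A_2$ if
$$\Big|\lambda r_2(\alpha_1,b)+\gamma\sum_{a\in S}\alpha_1(a)z_2(a)-w_2\Big|\le2\delta.$$

2. Enumerate the sets $H\subseteq A_2$ with $|H|\le R$, together with one admissible column for each $b\in H$. Introduce a variable $x(b,z)\ge0$ for each $b\in H$ with its chosen column, and for each $b\notin H$ with each of its admissible columns. Writing $\alpha_2(b)=\sum_zx(b,z)$, solve the linear program
$$\begin{aligned}
&\textstyle\sum_b\alpha_2(b)=1,\qquad\alpha_2(b)\le1/R&&(b\notin H),\\
&\textstyle\big|\lambda r_1(a,\alpha_2)+\gamma\sum_{b,z}x(b,z)z_1(a)-w_1\big|\le2\delta&&(a\in S),\\
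&\lambda r_1(a,\alpha_2)+\gamma p_1(C)\le w_1+2\delta&&(a\in A_1).
\end{aligned}\tag{5}$$

3. If (5) is feasible, take a solution and call Select with one list for each $b\in\operatorname{supp}\alpha_2$. That list consists of the vectors $(\alpha_2(b)z_1(a))_{a\in S}$ with $x(b,z)>0$. A returned selection assigns a column $z^b$ to each $b$, and gives the candidate with $c(a,b)=z^b(a)$.

Step 3 is needed because the linear program may mix several columns for one action $b$, whereas the continuation can depend only on observed actions.

### 5.3. Computing strategies

**GridAutomaton.** The states are the pairs $(w,j)\in C\times N$, and the label of $(w,j)$ is $w$. This state prescribes the profile $\alpha$ of the $j$-witness $(\alpha,c)$ for $w$. For each $i$, fix $w^i\in C$ with $w^i_i=p_i(C)$.

If the realized profile $a$ lies in $\operatorname{supp}\alpha$, the next state is $(c(a),j)$. Otherwise it is $(w^i,i)$, where $i$ is the first player with $a_i\notin\operatorname{supp}\alpha_i$. A detected deviator is therefore punished and also becomes the watched player.

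**PatientAutomaton.** Put $T=\lceil10/\epsilon\rceil$, $\eta=1/T$ and $L=(n+1)T$. For each $i$, compute a profile $\pi^i$ of her opponents with
$$\hat\mu_i:=\max_br_i(b,\pi^i)\le\mu_i+\eta.$$
For $n=2$ this is a linear program. For $n\ge3$, take the best $k_0$-uniform profile, where $k_0=nT^2\lg(2m)$. This suffices: by (1), drawing $k_0$ samples from each action of an exact minmax profile fails with probability at most $m\exp(-2k_0\eta^2/n)<1$.

Retain each point $w\in\{0,\eta,\dots,1\}^n$ that satisfies $w_i\ge\hat\mu_i-2\eta$ for all $i$ and lies within $\eta$ of some $y\in\operatorname{conv}r(A)$. Linear programming finds $y$ as a convex combination of at most $n+1$ pure payoff profiles. Rounding the weights to multiples of $1/L$, with sum one, gives a cycle of $L$ pure profiles. Its average payoff $x$ satisfies
$$\|x-w\|\le2\eta,\qquad\hat\mu_i\le x_i+4\eta\quad(i\in N).\tag{6}$$

For each retained $w$, build a component whose states are all labelled $w$. In it the players follow the cycle. If the realized profile differs from the prescribed one, let $i$ be the first player who deviated. For the next $T$ periods her opponents are prescribed $\pi^i$, she is prescribed a fixed action, and all realized actions are ignored. Play then resumes at the position of the cycle where the deviation occurred.

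### 5.4. Theoretical analysis

**Theorem 1 (The main theorem).** *For every repeated game as in Section 3, every rational $\gamma\in[0,1)$ and every rational $\epsilon\in(0,1/2]$, the following hold. Running times are stated up to a factor polynomial in $B$, and all implied constants are absolute unless $n$ is said to be fixed.*

*(i) Algorithm 1 returns an $\epsilon$-cover.*

*(ii) This cover has $(n/\epsilon)^{O(n)}$ states.*

*(iii) With the general version of FindWitness, the running time is $(mK)^{O(n^2\min\{K,m\})}$, where*
$$K=n\epsilon^{-2}\log m+n^3\epsilon^{-6}\log(n/\epsilon).$$
*For fixed $n$, this is bounded both by $m^{O(\epsilon^{-2}\log m+\epsilon^{-6}\log(1/\epsilon))}$ and by $(m/\epsilon)^{O(m)}$.*

*(iv) For $n=2$, with the two-player version, the running time is*
$$2^{\epsilon^{-O(1)}}\;m^{O\left(\epsilon^{-6}\log(1/\epsilon)\;+\;(1-\gamma)^2\epsilon^{-2}\log m\right)}.$$
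*If $\epsilon\ge2(1-\gamma)$, the term containing $\log m$ can be omitted. If $1-\gamma\le\epsilon^2/220$, the running time is polynomial in $B$ and $1/\epsilon$.*

Since $n\le\log_2|A|$, the bound in (iii) is quasi-polynomial in $B$ for fixed $\epsilon$, even when $n$ is part of the input. The proof rests on five further lemmas.

**Lemma 2.** *Suppose that $C\neq\emptyset$ and that every $w\in C$ has a $j$-witness in $C$ for every $j$. Then the output of GridAutomaton is sound.*

**Proof.** Let $e=\max_q\|u(\sigma^q)-w(q)\|$. Averaging (2) with respect to $\alpha_i$ gives $|U^c_i(\alpha)-w_i|\le4\delta$. Hence $e\le4\delta+\gamma e$, and $e\le4\delta/\lambda\le\epsilon/4$.

Fix a player $i$ and define
$$\Phi(w,j)=w_i+4\delta/\lambda+\tfrac\epsilon2\mathbf 1[i\ne j].$$
Suppose that in state $(w,j)$ she plays $b$ while the others conform. We claim that
$$\lambda r_i(b,\alpha_{-i})+\gamma\,\mathbb E\,\Phi(\text{next state})\le\Phi(w,j).\tag{7}$$

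If $b\in\operatorname{supp}\alpha_i$, the watched player does not change. By (2), the left side is at most
$$w_i+4\delta+\gamma\big(4\delta/\lambda+\tfrac\epsilon2\mathbf 1[i\ne j]\big).$$
If $b\notin\operatorname{supp}\alpha_i$, the next state is $(w^i,i)$, where $\Phi$ equals $p_i(C)+4\delta/\lambda$. By (3), the left side is at most
$$w_i+4\delta+\tfrac\epsilon2\mathbf 1[i\ne j]+4\gamma\delta/\lambda.$$
Since $4\delta+4\gamma\delta/\lambda=4\delta/\lambda$, inequality (7) holds in both cases.

Iterating (7) shows that every strategy of player $i$ earns at most $\Phi(w,j)\le w_i+3\epsilon/4$ from state $(w,j)$. Conforming earns at least $w_i-\epsilon/4$. □

**Lemma 3.** *If $C\supseteq C^*$ and $w\in C^*$, the general version of FindWitness succeeds for every $j$. Any call takes time $(mk)^{O(n^2\min\{k,m\})}\operatorname{poly}(B)$.*

**Proof.** Let $w=\lfloor v\rfloor$ with $v\in E$, and take $\alpha,c$ from Lemma 1. Draw $k$ independent samples from each $\alpha_i$, and let $\hat\alpha_i$ be their empirical distribution.

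Condition on one sample $b$ of player $i$. Then $U_i^c(b,\hat\alpha_{-i})$ has mean $v_i$. It depends on $(n-1)k$ independent samples, each of which changes it by at most $1/k$. By (1) and a union bound over the $nk$ samples, we have
$$|U_i^c(b,\hat\alpha_{-i})-v_i|\le\delta\qquad(i\in N,\ b\in\operatorname{supp}\hat\alpha_i),$$
except with probability at most $2nk\exp(-2k\delta^2/n)$. This expression decreases in $k$ for $k\ge4nD^2\ln(nD)$, so it is at most $8\ln(nD)/(nD)^6<1/2$.

Similarly, since $\delta/\lambda\ge\epsilon/17$, we have
$$\lambda r_i(b,\hat\alpha_{-i})\le\lambda r_i(b,\alpha_{-i})+\delta\qquad(i\in N,\ b\in A_i),$$
except with probability at most $nm\exp(-2k\epsilon^2/(289n))\le1/2$.

Some $k$-uniform $\hat\alpha$ therefore has both properties. By (4), the pair $(\hat\alpha,\lfloor c\rfloor)$ satisfies (2) and (3) with $2\delta$ in place of $4\delta$. When the procedure reaches $\hat\alpha$, Select returns a map whose expected continuations are within $\delta$ of those of $\lfloor c\rfloor$. This map satisfies (2), and (3) does not involve the map. So the procedure succeeds.

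For the time bound, put $t=\min\{k,m\}$. There are $(mk)^{O(nt)}$ profiles to enumerate. Each call to Select has at most $t^n$ lists, of length at most $(D+1)^n$, in dimension at most $nt$. Since $D\le k$, it takes time $k^{O(n^2t)}\operatorname{poly}(B)$. □

**Lemma 4.** *Let $n=2$. If $C\supseteq C^*$ and $w\in C^*$, the two-player version of FindWitness succeeds for every $j$.*

**Proof.** Let $j=1$ and $w=\lfloor v\rfloor$, and take $\alpha,c$ from Lemma 1.

*Sampling the watched player's action.* Let $\hat\alpha_1$ be the empirical distribution of $\ell$ samples from $\alpha_1$. We require first that
$$\lambda r_2(\hat\alpha_1,b)\le\lambda r_2(\alpha_1,b)+\epsilon/2\qquad(b\in A_2).\tag{8}$$
If $\epsilon\ge2\lambda$, this always holds. Otherwise, by (1), it fails with probability at most $m\exp(-\ell\epsilon^2/(2\lambda^2))\le1/4$.

Call $b\in\operatorname{supp}\alpha_2$ *bad* if $|U_2^c(\hat\alpha_1,b)-v_2|>\delta$. Each $b$ is bad with probability at most $2\exp(-2\ell\delta^2)\le2/D^2$. By Markov's inequality, the bad actions have $\alpha_2$-mass greater than $\delta$ with probability at most $2/D\le1/16$.

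Fix $\hat\alpha_1$ for which (8) holds and the bad mass is at most $\delta$. By (8), Lemma 1 and (4), it satisfies (3) for $i=2$. It is therefore enumerated in step 1. Let $S$ be its support.

*Feasibility of the linear program.* Let $\alpha_2'$ be $\alpha_2$ conditioned on the actions that are not bad. It is within $\delta$ of $\alpha_2$ in total variation. Since $S\subseteq\operatorname{supp}\alpha_1$, Lemma 1 gives
$$|U_1^c(a,\alpha_2')-v_1|\le\delta\quad(a\in S),\qquad\lambda r_1(a,\alpha_2')+\gamma p_1\le v_1+\delta\quad(a\in A_1).$$
For $b\in\operatorname{supp}\alpha'_2$, the column $z^b(a)=\lfloor c(a,b)\rfloor$ is admissible by (4). The set $H=\{b:\alpha_2'(b)>1/R\}$ has at most $R$ elements, so step 2 considers it with these columns. By (4) and the last display, setting $x(b,z^b)=\alpha_2'(b)$ and all other variables to zero solves (5).

*Rounding.* Now let $x$ be whichever solution the procedure finds for this program, and write $\bar\alpha_2$ for its marginal. Independently for each $b\in\operatorname{supp}\bar\alpha_2$, choose column $z$ with probability $x(b,z)/\bar\alpha_2(b)$, and call the result $Z^b$.

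For $a\in S$, the sum $\sum_b\bar\alpha_2(b)Z^b_1(a)$ has mean $\sum_{b,z}x(b,z)z_1(a)$. Only the terms with $b\notin H$ are random, and $\sum_{b\notin H}\bar\alpha_2(b)^2\le1/R$. By (1), the sum differs from its mean by more than $\delta$ with probability at most $2\exp(-2\delta^2R)<1/\ell$.

Since $|S|\le\ell$, some selection satisfies (2) for player 1 with error at most $3\delta$. Select then returns one with error at most $4\delta$. That candidate satisfies (2) for player 2 because its columns are admissible. It satisfies (3) for player 1 by (5), and for player 2 by step 1. □

**Lemma 5.** *Any call to the two-player version takes time $2^{D^{O(1)}}m^{O(\ell)}\operatorname{poly}(B)$.*

**Proof.** There are at most $m^\ell$ choices of $\alpha_1$, and at most $(D+1)^{2\ell}$ columns for each. Step 2 makes at most $(1+m(D+1)^{2\ell})^R$ choices. Each linear program and each call to Select takes time $(mD)^{O(\ell)}\operatorname{poly}(B)$.

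Since $\ell\ge D^2\lg D$, we have $R=O(\ell)$. The total time is therefore $m^{O(\ell)}D^{O(\ell R)}\operatorname{poly}(B)$.

If $\ell\le D^6$, then $D^{O(\ell R)}=2^{D^{O(1)}}$. Suppose instead that $\ell>D^6$. Since $\lambda/\epsilon\le D/16$, the definition of $\ell$ gives $\lg(4m)\ge\ell/D^2\ge\ell^{2/3}$. On the other hand, $R\log D=O(\ell^{1/3}\log^2\ell)$. Hence $R\log D=O(\log m)$, and $D^{O(\ell R)}=m^{O(\ell)}$. □

**Lemma 6.** *If $\lambda\le\epsilon^2/(110n)$, PatientAutomaton returns an $\epsilon$-cover with at most $(T+1)^nL(1+nT)$ states.*

**Proof.** The count is immediate. For completeness, round $v\in E$ down to a point $w$ of the grid of mesh $\eta$. By Lemma 1, $w_i\ge\mu_i-\eta\ge\hat\mu_i-2\eta$, and we can take $y=v$. So $w$ is retained.

For soundness, fix a component, a starting state and a player $i$. Let $S_s$ be her expected undiscounted total over the first $s$ periods. Summation by parts shows that her discounted average payoff is $\lambda^2\sum_{s\ge1}\gamma^{s-1}S_s$. Consequently, a bound $S_s\le sy+b$ for all $s$ gives a payoff of at most $y+\lambda b$. The same holds for lower bounds.

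If everyone conforms, play joins the cycle within $T$ periods and stays on it. Then $|S_s-sx_i|\le T+L$, and her payoff is within $\lambda(T+L)$ of $x_i$.

Now let her use any strategy while the others conform. The first $s$ periods are of four kinds.

1. Periods of a punishment already under way at the start. They contribute at most $T$.
2. Cycle periods in which she conforms. They visit consecutive positions of the cycle, so they contribute at most $x_i$ per period, plus $L$.
3. Cycle periods in which she deviates. Each starts $T$ periods of punishment, so they contribute at most $\eta s+1$.
4. Periods of later punishments, all directed at her. By (6), each contributes at most $x_i+4\eta$ in expectation, conditionally on the past.

Thus $S_s\le s(x_i+5\eta)+T+L+1$. Since $\eta\le\epsilon/10$ and $T\le11/\epsilon$, her gain is at most
$$5\eta+\lambda(2T+2L+1)\le\frac\epsilon2+\lambda(2n+5)T\le\frac\epsilon2+\frac{50n\lambda}{\epsilon}\le\epsilon.$$
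The distance from the conforming payoff to the label is at most $2\eta+\lambda(T+L)\le\epsilon$. □

**Proof of Theorem 1.** Suppose first that $\lambda\le\epsilon^2/(110n)$. Lemma 6 gives (i) and (ii). The work consists of $(T+1)^n$ linear programs, the computation of the profiles $\pi^i$, and writing the automaton. Since $k_0=O(K)$, this is within the bound in (iii). For $n=2$ it is polynomial in $B$ and $1/\epsilon$.

Otherwise $D=O(n/\epsilon^3)$. By Lemma 3 or Lemma 4, and induction on the deletions, $C$ always contains the nonempty set $C^*$. This gives completeness, and Lemma 2 gives soundness. There are at most $n(D+1)^n$ states, which proves (ii).

Step 3 makes $O(n|G|^2)$ calls to FindWitness. Since $k=O(K)$, Lemma 3 gives the first bound in (iii). The two bounds for fixed $n$ follow from $(mk)^{\min\{k,m\}}\le m^{3k}$ and from $\min\{k,m\}\le m$, respectively. Lemma 5 and the definition of $\ell$ give (iv). □

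## 6. Extensions

### 6.1. Convergence to the exact payoff set

**Corollary 1.** *Fix the game and $\gamma$. As $\epsilon\to0$, the sets of labels returned by Algorithm 1 converge to $E$ in the Hausdorff distance.*

**Proof.** Completeness gives one direction. For the other, we use the limit argument of Fudenberg and Levine [24]. Let $\epsilon_t\to0$, and let labels $w^t$ of the corresponding covers converge to $w$.

There are countably many histories, so a subsequence of the associated strategy profiles converges at every history. Discounted payoffs are continuous under this convergence. The limit therefore has payoff $w$, and no deviation after any history is profitable. Hence $w\in E$. Compactness of $[0,1]^n$ finishes the proof. □

We claim no rate for this convergence.

### 6.2. Lower bounds

ETH, combined with the sparsification lemma [25], says that satisfiability of 3-CNF formulas of size $s$ cannot be decided in time $2^{o(s)}$.

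**Theorem 2.** *Assume ETH. There is an absolute constant $c_0>0$ with the following property. Fix a rational $\gamma\in[0,1)$, a rational $\epsilon>0$ and $\xi\in(0,1)$. No deterministic algorithm computes $\epsilon$-covers in time $m^{O((\log m)^{1-\xi})}\operatorname{poly}(B)$ in either of these cases:*

*(i) two players, with $\epsilon\le c_0(1-\gamma)$;*

*(ii) three players, with $\epsilon\le c_0$.*

The proof uses free games [26] and guessing games that enforce uniform play, as do the lower bounds for one-shot games in [27–29]. The new point in (i) is a scaling that prevents repetition from helping the players. Part (ii) is a routine combination of these tools with the minmax reductions of [6,15]. We include it to show that the two-player speed-up does not extend to three players.

We use the following form of Dinur's PCP theorem [30], with occurrences bounded as in [31]. There are constants $d$ and $\beta_0\in(0,1)$, and a polynomial-time map, that turn a 3-CNF formula of size $s$ into a formula with these properties:

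- It has $\nu\le s\operatorname{polylog}s$ variables, at most three literals per clause, and at most $d$ occurrences of each variable.
- It is satisfiable if the original formula is.
- Otherwise, every assignment violates at least $\beta_0\nu$ clauses.

**Proof.** *The verification game.* Put $g=\lceil\sqrt\nu\rceil$. Split the variables into a set $Y$ of $g$ blocks, each of size at most $g$. Each clause shares a block with fewer than $3dg$ other clauses. We can therefore color the clauses greedily, using a set $X$ of $3dg$ colors, so that clauses of one color meet disjoint sets of blocks. Each color has at most $g$ clauses.

Player 1 chooses a *question* $x\in X$ and answers it with a satisfying assignment for each clause of that color. Player 2 chooses a question $y\in Y$ and answers it with an assignment of that block. Let $V=1$ if the answers agree on their common variables, and $V=0$ otherwise. For a satisfiable formula, there are answers that give $V=1$ on all pairs of questions.

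Suppose that the formula is unsatisfiable, and fix one answer to every question. Player 2's answers form an assignment. Each clause that it violates gives a pair $(x,y)$ with $V=0$, and distinct clauses give distinct pairs. There are $3dg^2\le12d\nu$ pairs in all. So uniform independent questions give $\mathbb EV\le1-\beta$, where $\beta=\beta_0/(12d)$. By averaging, this also holds for independent random answers.

For an arbitrary mixed profile $\alpha$, let $e_i$ be the total variation distance of player $i$'s question from uniform. Replacing both question distributions by uniform ones shows that, in the unsatisfiable case,
$$V(\alpha)\le1-\beta+e_1+e_2.\tag{9}$$

For $P\subseteq Y$, put $\phi_P(y)=\mathbf 1[y\in P]-|P|/|Y|$. Define $\phi_Q(x)$ in the same way for $Q\subseteq X$. These functions have mean zero under uniform questions. Also $\max_P\mathbb E\phi_P=e_2$ and $\max_Q\mathbb E\phi_Q=e_1$.

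Take $c_0=\beta^2/200$. An $\epsilon$-cover is also a cover for any larger accuracy parameter, so it suffices to treat the largest permitted $\epsilon$ in each case.

*(i)* In addition to a question and an answer, player 1 chooses $P\subseteq Y$ and player 2 chooses $Q\subseteq X$. With $\kappa=\beta/8$, let
$$\tilde r_1=\phi_P(y)-\phi_Q(x)+\kappa\lambda V,\qquad\tilde r_2=\phi_Q(x)-\phi_P(y)+\kappa\lambda V.$$
The game $r=(\tilde r+2)/5$ has payoffs in $[0,1]$. We calculate in the units of $\tilde r$, in which the accuracy is $\epsilon'=5c_0\lambda=\kappa\beta\lambda/5$.

If the formula is satisfiable, then uniform questions, consistent answers and empty sets form a stage-game Nash equilibrium. So $(\kappa\lambda,\kappa\lambda)$ is an SPE payoff, and some label has coordinate sum at least $2\kappa\lambda-2\epsilon'$.

Suppose that it is unsatisfiable. Consider any history of an $\epsilon'$-SPE, with current profile $\alpha$ and continuation payoffs $u_1,u_2$. Player 1 could use uniform questions forever, choosing the best set $P$ now and the empty set afterwards. This earns at least $\lambda e_2$. Player 2 could likewise earn at least $\lambda e_1$. Hence
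$$\lambda(e_1+e_2)\le u_1+u_2+2\epsilon'\le2\kappa\lambda+2\epsilon'\le\beta\lambda/2.$$
By (9), $V(\alpha)\le1-\beta/2$ after every history. The two payoffs therefore sum to at most $2\kappa\lambda(1-\beta/2)=2\kappa\lambda-5\epsilon'$. Every label then has coordinate sum at most $2\kappa\lambda-3\epsilon'$, so the labels decide satisfiability.

*(ii)* Players 1 and 2 choose questions and answers, and always receive 0. Player 3 chooses which one of the quantities $1-V$, $\phi_P(y)$ or $\phi_Q(x)$ to receive. Rescale by $r=(\tilde r+1)/2$, so that the accuracy in the original units is $\epsilon'=2c_0$.

If the formula is satisfiable, a stage-game Nash equilibrium gives player 3 the payoff 0. Some label then has third coordinate at most $\epsilon'$. Otherwise, (9) shows that her minmax value is at least $\beta/3$. Every label then has third coordinate at least $\beta/3-2\epsilon'>\epsilon'$. Again the labels decide satisfiability.

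Both games have $m=2^{O(\sqrt\nu)}$ actions and can be written down in time $2^{O(\sqrt\nu)}$. The assumed algorithm would decide satisfiability in time $2^{O(\nu^{1-\xi/2})}=2^{o(s)}$, contradicting ETH. □

## 7. Comparison with other computing methods

The table compares Theorem 1 with the closest methods, for a fixed number of players and fixed accuracy. The methods of [7,11] apply to more general models than ours.

| Method | Equilibria | Coverage | Time guarantee |
|---|---|---|---|
| Littman and Stone [5] | Nash, two players, undiscounted | One equilibrium | Polynomial |
| Gan and Majumdar [7] | Correlated | An optimal one | Polynomial in the game size and $1/(1-\gamma)$ |
| Brice et al. [11] | Nash, private mixing | Any payoff constraints | Exponential |
| ASPEQ [12] | SPE, private mixing | A nonempty subset | Finite |
| Theorem 1 | SPE, private mixing | All payoffs | Quasi-polynomial, uniformly in $\gamma$ |
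| Theorem 1, $n=2$, $\epsilon\ge2(1-\gamma)$ | SPE, private mixing | All payoffs | Polynomial, uniformly in $\gamma$ |

## 8. Conclusion and future work

All SPE payoffs of a discounted repeated game with observed actions can be covered by $\epsilon$-equilibria of one automaton, whose size is bounded independently of the discount factor. For fixed $n$ and $\epsilon$, the time bound has the same form, $m^{O(\log m)}$, as the bound of [14] for a one-shot game. For two players under ETH, the boundary between polynomial and quasi-polynomial time lies at $\epsilon$ of order $1-\gamma$.

These are worst-case results with large constants, and we have not tested the algorithm experimentally. The exponent $\epsilon^{-6}\log(1/\epsilon)$ has not been optimized. We do not know whether the two-player problem can be solved in time polynomial in both $m$ and $1/\epsilon$ when $2(1-\gamma)\le\epsilon\ll\sqrt{1-\gamma}$. Bounds uniform in $\gamma$ for Markov chain games and stochastic games are also left for future work.
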